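# Estimating equations with missing data when only some working regressions are correct

Claude

*Autonomous unpublished manuscript*

**Abstract:** Doubly robust estimators for $r$ estimating equations with data missing at random require the propensity model, or else all $r$ working regressions, to be correct. We ask what surplus equations achieve when the propensity model and up to $k$ of the regressions may be wrong, and it is not known which. Let $D$ be the least number of equations whose deletion destroys identification. Let the inverse propensity and the regressions have Hölder smoothness $a$ and $b$ in dimension $d$. If $2k<D$, root-$n$ estimation needs no smoothness. If $k\ge D$, the working models do not improve the nonparametric exponent. In between, we show that the minimax exponent is $\min[1/2,\,2(a+b)/\{d+\min(d,4b)\}]$. In particular, $a>d/4$ permits root-$n$ estimation however rough the regressions and the covariate density are, whereas the nonparametric problem requires $a+b\ge d/2$. The upper bounds hold for nonlinear estimating functions, and the lower bounds for every linear mean model. For $k<D$, the estimator can also keep the limiting distribution of the efficient doubly robust empirical likelihood estimator wherever the latter is valid.

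**Keywords:** Doubly robust inference; Estimating equations; Minimax rate; Missing data; Over-identification

## 1 Introduction

Studies with incomplete records often supply more estimating equations (EEs) than parameters. Write $z=(x^{\mathsf T},y^{\mathsf T})^{\mathsf T}$, where $x\in[0,1]^d$ is always recorded and $y$ is recorded only when $\delta=1$. The data are $n$ independent copies of $t=(x,\delta y,\delta)$. They are missing at random, so that $P(\delta=1\mid z)=\omega(x)$. The target $\beta^*\in\Theta=[-1,1]^p$ solves
$$
S(\beta):=E\{s(z,\beta)\}=0,\qquad s=(s_1,\dots,s_r)^{\mathsf T},\quad r\ge p. \tag{1.1}
$$

Building on Robins, Rotnitzky & Zhao (1994), Liu, Yuan, Li & Liu (2016) constructed an efficient and doubly robust (EDR) empirical likelihood estimator of $\beta^*$. It is valid if a working model for $\omega$ is correct, or if the working models for all the regressions $\mu_j(x,\beta)=E\{s_j(z,\beta)\mid x\}$ are correct. Each surplus equation therefore adds a model that must be right. Their second simulation model, for example, has two responses with a common mean and a separate regression for each. Either regression alone would identify the mean, yet the theory requires both. This raises the question of how many of the regressions really have to be correct.

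Tan (2010), Cao et al. (2009) and Lyu & Liu (2026) reduced the variance of doubly robust estimators when one of the two working models fails. The multiply robust estimators of Han & Wang (2013) and Han (2014) allow several candidate models for the same conditional expectation. These methods do not cover a wrong propensity model together with components of $s$ that have no correct regression model. Invalid equations have been studied in moment selection (Andrews, 1999) and for instrumental variables (Kang et al., 2016), where majority conditions arise. Our problem differs because every equation in (1.1) is true. Only its working regression may be false, and this leaves evidence in the residuals.

Without working models, some smoothness is necessary (Robins & Ritov, 1997). Suppose that $1/\omega$ and the regression have smoothness $a$ and $b$. Robins et al. (2009) showed that a mean cannot be estimated faster than $n^{-2(a+b)/(d+2a+2b)}$, even if the complete-case covariate density is known. Root-$n$ estimation thus requires $a+b\ge d/2$. Liu, Mukherjee, Newey & Robins (2017) obtained efficient estimators for $a+b>d/2$ without smoothness of that density. For slower rates under rough designs, see Robins et al. (2008), McClean et al. (2024) and Hou & Li (2026). Liu, Mukherjee & Robins (2023) studied tests for the bias of a doubly robust estimator, and Cui & Tchetgen Tchetgen (2019) studied selection among nuisance fits.

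In this paper, we assume only that the propensity model is correct or that at most $k$ regressions are wrong. Let $D$ be the least number of equations whose deletion destroys identification. We show that the optimal rate is $n^{-\kappa_k+o(1)}$, where
$$
\kappa_k=\begin{cases}
\dfrac12, & 2k<D,\\[2mm]
\min\left\{\dfrac12,\ \dfrac{2(a+b)}{d+\min(d,4b)}\right\}, & k<D\le 2k,\\[3mm]
\min\left\{\dfrac12,\ \dfrac{a+b}{d}\right\}, & D\le k.
\end{cases} \tag{1.2}
$$
The first line is a majority rule and the last is the nonparametric benchmark. Our contribution is the middle line. In that case we determine the rate up to a constant whenever $b<d/4$ and $a\ne d/4$. If $b<a$ and $a+b<d/2$, it is polynomially faster than the lower bound of Robins et al. (2009). No nonparametric estimator, including those based on higher order influence functions, can then guarantee it.

Section 2 defines the model and treats two baseline estimators. Section 3 presents the proposed estimator, and Section 4 gives the lower bounds. Section 5 works out the common mean example, and Section 6 concludes. The regularity conditions and all proofs are in the Appendix.

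## 2 Estimating equations with partly correct working regressions

Let $\pi(x,\gamma)$ and $u_j(x,\beta,\alpha_j)$, $j=1,\dots,r$, be the working models. The propensity model is *correct* if $\omega=\pi(\cdot,\gamma^*)$ for some $\gamma^*$. Regression $j$ is *correct* if $\mu_j=u_j(\cdot,\cdot,\alpha_j^*)$ for some $\alpha_j^*$. A subscript $J\subset\{1,\dots,r\}$ denotes a subvector.

Conditions C1–C6 of the Appendix are assumed throughout. Under them, the density $f$ of $x$ is bounded above and below but need not be smooth. The functions $w=1/\omega$ and $\mu_j(\cdot,\beta)$ have smoothness $a$ and $b$ in $[0,d]$, where smoothness zero means only boundedness. Any $r-D+1$ equations identify $\beta^*$. In particular, $D=r-p+1$ if any $p$ equations do so. Define
$$
\mathcal P_k=\{\text{laws for which the propensity model is correct, or at most $k$ regressions are wrong}\}.
$$
Then $\mathcal P_0$ is the usual doubly robust model and $\mathcal P_r$ is the nonparametric model. Unless stated otherwise, $O_p$ bounds are uniform over $\mathcal P_k$.

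Divide the sample into three parts of size $n_1=\lfloor n/3\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\hat\pi$ and $\hat u=(\hat u_1,\dots,\hat u_r)^{\mathsf T}$ be the working models fitted on the first part. The augmented and the regression estimating functions are
$$
\hat\Phi(\beta)=\mathbb P_2\left[\hat u(x,\beta)+\frac{\delta\{s(z,\beta)-\hat u(x,\beta)\}}{\hat\pi(x)}\right],\qquad
\hat U(\beta)=\mathbb P_2\,\hat u(x,\beta). \tag{2.1}
$$
Let the majority estimator $\hat\beta_{MAJ}$ minimize $\min_{|J|=r-k}\|\hat\Phi_J(\beta)\|$ over $\Theta$.

**Theorem 2.1.** *If $2k<D$, then $\hat\beta_{MAJ}-\beta^*=O_p(n^{-1/2})$, even when $a=b=0$.*

This is the familiar unique decoding argument; compare Candès & Tao (2005) and Kang et al. (2016).

The second baseline ignores the working models. Consider the functions that are polynomials of degree at most $d$ on each dyadic cube of side $2^{-l}$. Let $\Pi_l$ be the projection onto this space in $L_2([0,1]^d)$. Let $\phi_l(x)$ be its orthonormal basis, obtained by rescaling one fixed polynomial basis to each cube.

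Put $\tau_l=(2\sup_x\|\phi_l(x)\|^2)^{-1}\asymp2^{-ld}$. Take the largest $l$ with $n_1\tau_l\ge M^2\log n$, where $M$ is the constant in C1, and write $\phi=\phi_l$ and $\tau=\tau_l$. Starting from $\theta_0=0$, compute
$$
\theta_i=\theta_{i-1}+\tau\phi(x_i)\{1-\delta_i\phi(x_i)^{\mathsf T}\theta_{i-1}\},\quad i\le 2n_1,\qquad
\bar\theta=n_1^{-1}\sum_{i=n_1+1}^{2n_1}\theta_i. \tag{2.2}
$$
Let the nonparametric estimator $\hat\beta_{NP}$ minimize the norm of $\hat S(\beta)=\mathbb P_3\{\delta\,\phi(x)^{\mathsf T}\bar\theta\,s(z,\beta)\}$.

**Theorem 2.2.** *For every $k$, $\hat\beta_{NP}-\beta^*=O_p\{n^{-1/2}+(n/\log n)^{-(a+b)/d}\}$.*

**Remark 2.1.** We claim no novelty for this rate, which appears for scalar functionals in the work on rough designs cited above. The averaged recursion (2.2), of the type of Polyak & Juditsky (1992), is used because it gives a short proof that is uniform in $\beta$.

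## 3 Residual selection estimator

Suppose that $k<D\le2k$. The correct regressions still identify $\beta^*$, but they cannot outvote the wrong ones. We therefore form one candidate for each possible set of correct regressions and choose among the candidates by their residuals.

On the third part of the sample, put $\epsilon_{ij}(\beta)=\delta_i\{s_j(z_i,\beta)-\hat u_j(x_i,\beta)\}$ and
$$
Q_{jl}(\beta)=\frac1{n_1(n_1-1)}\sum_{i\ne i'}\epsilon_{ij}(\beta)\,\epsilon_{i'j}(\beta)\,\phi_l(x_i)^{\mathsf T}\phi_l(x_{i'}).
$$
Let $\bar L=\lceil(2/d)\log_2n\rceil$. For weights $\nu_l\ge0$ with sum at most one, define
$$
T_j(\beta)=\sum_{l=0}^{\bar L}\nu_l\,2^{-ld/4}\max\{Q_{jl}(\beta),0\}^{1/2}. \tag{3.1}
$$
The candidates and their scores are
$$
\begin{aligned}
\tilde\beta_0&=\arg\min_\beta\|\hat\Phi(\beta)\|, & R_0&=\|\hat\Phi(\tilde\beta_0)\|,\\
\tilde\beta_J&=\arg\min_\beta\|\hat U_J(\beta)\|, & R_J&=\|\hat U_J(\tilde\beta_J)\|+\sum_{j\in J}T_j(\tilde\beta_J),\qquad |J|=r-k.
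\end{aligned}
$$
The residual selection estimator $\hat\beta_{RS}$ is the candidate with the smallest score. To state its properties, write
$$
\rho_n=n^{-1/2}+n^{-2(a+b)/(d+4b)},\qquad L=\left\lceil\frac{2\log_2n}{d+4b}\right\rceil .
$$

**Theorem 3.1.** *Suppose that $k<D$.*

*(i) Let $\nu_l\propto2^{l(d/4-a)}I(l\le L)$, with sum one. Then $\hat\beta_{RS}-\beta^*$ is $O_p(\rho_n)$ if $a\ne d/4$, and $O_p(\rho_n\log n)$ if $a=d/4$.*

*(ii) Let $\nu_l=\{(l+1)(l+2)\}^{-1}$, so that the estimator does not depend on $a$ or $b$. Then $\hat\beta_{RS}-\beta^*$ is $O_p(n^{-1/2})$ if $a>d/4$, and $O_p(\rho_n\log^2n)$ otherwise.*

**Remark 3.1.** The selected regressions need not be correct, or even within $\rho_n$ of the truth. At resolution $l$, a regression error of size $2^{ld/4}n^{-1/2}$ can escape detection. It biases the estimate only through the component of $1/\omega$ at that resolution, which has size $2^{-la}$. The products of these two quantities are summable over $l$ exactly when $a>d/4$.

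**Remark 3.2.** The statistics $Q_{jl}$ are standard in minimax testing (Ingster, 1993; Horowitz & Spokoiny, 2001). Tang & Yang (2023) obtained a rate of the form $\rho_n$ for two-sample testing of smooth densities against a class of smooth discriminators. Here the function being tested contains the factor $f$ and so is not smooth. Moreover, the discriminator $1/\omega$ is part of the law, and the data carry information about it. For this reason $\rho_n$ is optimal only in the range identified in Section 4.

The added robustness is compatible with the efficiency of the EDR estimator. Fix a threshold $\lambda_n$ with $n^{1/2}\lambda_n\to\infty$. Set $\check\beta=\hat\beta_{EDR}$ if that estimator exists in $\Theta$ and $\|\hat\Phi(\hat\beta_{EDR})\|\le\lambda_n$. Otherwise set $\check\beta=\hat\beta$, where $\hat\beta$ is any of the three estimators above.

**Corollary 3.1.** *Suppose that $k<D$ and $\hat\beta-\beta^*=O_p(\lambda_n)$. Then $\check\beta-\beta^*=O_p(\lambda_n)$. Moreover, $P(\check\beta=\hat\beta_{EDR})\to1$ at every fixed law in $\mathcal P_0$ at which $\hat\beta_{EDR}$ is root-$n$ consistent and $\beta^*$ is interior.*

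At such laws $\check\beta$ has the limiting distribution of $\hat\beta_{EDR}$, including its semiparametric efficiency when all models are correct. If the rate of $\hat\beta$ is slower than $n^{-1/2}$, we may take $\lambda_n$ equal to that rate and lose nothing. Otherwise the loss is a factor that diverges arbitrarily slowly.

## 4 Lower bounds when $s(z,\beta)=y-A\beta$

Let $A$ be any $r\times p$ matrix of rank $p$. Then $D$ is the least number of nonzero entries of $Av$ over $v\ne0$. The working regressions are $u_j=m_j(x,\alpha_j)-(A\beta)_j$. We assume that each family $m_j(\cdot,\alpha_j)$ contains the constants in $[-1,1]$, and that the constant $M$ in C1–C4 is sufficiently large.

**Theorem 4.1.** *There are constants $C_1,C_2>0$ such that, for all large $n$,*
$$
\inf_{\hat\beta}\sup_{P\in\mathcal P_k}P(\|\hat\beta-\beta^*\|\ge C_1\ell_n)\ge1/4
$$
*in each of the following cases, the infimum being over all estimators:*

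*(i) $\ell_n=n^{-1/2}$, for every $k$;*

*(ii) $\ell_n=n^{-2(a+b)/(d+4b)}$, if $D\le2k$ and $b<d/4$;*

*(iii) $\ell_n=n^{-(a+b)/d}\exp(-C_2\sqrt{\log n})$, if $D\le2k$ and $b\ge d/4$, or if $D\le k$.*

Say that a class has *minimax exponent* $\kappa$ if, for every $\epsilon>0$, some estimator has error $O_p(n^{-\kappa+\epsilon})$ uniformly over the class and none has error $O_p(n^{-\kappa-\epsilon})$. Theorems 2.1, 2.2, 3.1 and 4.1 together give the following result.

**Corollary 4.1.** *The minimax exponent of $\mathcal P_k$ is given by (1.2). If $k<D\le2k$, $b<d/4$ and $a\ne d/4$, then $\rho_n$ is the minimax rate up to a constant. If $a=b=0$, a uniformly consistent estimator exists if and only if $2k<D$.*

The intermediate rate persists when the design is known.

**Theorem 4.2.** *Suppose that $k<D\le2k$. The subclass of $\mathcal P_k$ on which $\omega f\equiv1/2$ has minimax exponent*
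$$
\min\left\{\frac12,\ \frac{2(a+b)}{d+2b+2\min(a,b)}\right\}.
$$

**Remark 4.1.** If $k<D$ and a set $J$ of $r-k$ correct regressions were known, $\tilde\beta_J$ would be root-$n$ consistent without any smoothness. The loss in the middle line of (1.2) is therefore due entirely to not knowing which regressions are correct.

## 5 A common mean example

Let $s_j=y_j-\beta$ for $j=1,\dots,r$, so that $D=r$. The case $r=2$ is the estimating function of Model 2 in Liu, Yuan, Li & Liu (2016). Table 1 evaluates (1.2).

*Table 1: Minimax exponents for $d=8$ and $r\ge2$, according to what is assumed about the regressions when the propensity model is wrong.*

| $(a,b)$ | No assumption | At least one correct | More than half correct |
|---|---|---|---|
| $(0,0)$ | 0 | 0 | 1/2 |
| $(1,0)$ | 1/8 | 1/4 | 1/2 |
| $(1,1)$ | 1/4 | 1/3 | 1/2 |
| $(3,0)$ | 3/8 | 1/2 | 1/2 |
| $(0,3)$ | 3/8 | 3/8 | 1/2 |

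The example shows the following.

- A single correct regression, of unknown identity, can double the exponent.
- For even $r$, knowing that half of the regressions are correct gives the same exponent as knowing that one is.
- The nonparametric exponent is symmetric in $a$ and $b$, but the intermediate one is not. The last two rows show that smoothness of the propensity is the more valuable.

## 6 Conclusion

Surplus EEs protect against wrong working regressions. If any $p$ equations identify the parameter, up to $(r-p)/2$ wrong regressions can be tolerated at the root-$n$ rate without smoothness. Up to $r-p$ can be tolerated at that rate once the inverse propensity has smoothness above $d/4$. Below this threshold, (1.2) gives the optimal exponent.

Our bounds leave a logarithmic gap at $a=d/4$, and a factor $n^{o(1)}$ where Theorem 4.1(iii) determines the exponent. The lower bounds show that the upper bounds cannot be improved in general, although a particular nonlinear estimating function may be easier. The results are asymptotic, and we have not examined finite-sample performance.

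## Appendix

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^d)$. Constants $C$ do not depend on $n$ or on the law. Put $g=\omega f$, so that $f=gw$.

For $a>0$, let $\mathcal H^a$ be the Hölder ball of radius $M$. Its members have derivatives up to order $\lceil a\rceil-1$ bounded by $M$, and those of the highest order are Hölder with exponent $a-\lceil a\rceil+1$ and constant $M$. Let $\mathcal H^0$ consist of the measurable functions bounded by $M$. By Taylor's theorem,
$$
\|\chi-\Pi_l\chi\|_2\le C2^{-la},\qquad \chi\in\mathcal H^a,\quad 0\le a\le d. \tag{A.1}
$$

**Regularity Conditions**

C1: $M^{-1}\le f\le M$ and $\omega\ge M^{-1}$.

C2: $w\in\mathcal H^a$, and $\mu_j(\cdot,\beta)\in\mathcal H^b$ for all $j$ and $\beta$.

C3: $s$ is $p$ times continuously differentiable in $\beta$, and $E\{\sup_\beta|\partial_\beta^\iota s_j(z,\beta)|^2\mid x\}\le M^2$ for $0\le|\iota|\le p$.

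C4: $S(\beta^*)=0$, and $\|S_J(\beta)\|\ge M^{-1}\|\beta-\beta^*\|$ for all $\beta\in\Theta$ and all $J$ with $|J|>r-D$.

C5: For all parameter values, $\pi\ge M^{-1}$ and $u_j(\cdot,\beta,\alpha_j)\in\mathcal H^b$. Each $u_j$ is $p$ times continuously differentiable in $\beta$, with $|\partial^\iota_\beta u_j|\le M$ for $0\le|\iota|\le p$.

C6: $\sup_x|\hat\pi-\omega|=O_p(n^{-1/2})$ uniformly over the laws for which the propensity model is correct. Likewise $\sup_{x,\beta}|\hat u_j-\mu_j|=O_p(n^{-1/2})$ uniformly over the laws for which regression $j$ is correct.

Conditions C1–C4 restrict the law and are part of the definition of $\mathcal P_k$. Conditions C5–C6 concern the working models. The fit of a wrong model is not required to converge.

For a law in $\mathcal P_k$, fix a set $J_0$ of $r-k$ indices. It is arbitrary if the propensity model is correct, and consists of correct regressions otherwise.

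**Lemma A.1.** *Both $\sup_\beta\|\hat\Phi_{J_0}(\beta)-S_{J_0}(\beta)\|$ and $\sup_\beta\|\hat U(\beta)-\int\hat u(\cdot,\beta)f\|$ are $O_p(n^{-1/2})$.*

**Proof of Lemma A.1.** Applying $\sup|F|\le\int|F|+\int|F'|$ in each coordinate gives
$$
\sup_\Theta|F|\le\sum_{\iota\in\{0,1\}^p}\int_\Theta|\partial^\iota F|. \tag{A.2}
$$
Condition on the first part of the sample. By C3 and C5, each $\partial^\iota\hat\Phi_j(\beta)$ and $\partial^\iota\hat U_j(\beta)$ has variance at most $C/n$, and differentiation commutes with expectation. By (A.2), both processes are uniformly within $O_p(n^{-1/2})$ of their conditional means. The conditional mean of $\hat\Phi_j$ is
$$
S_j+\int(\omega/\hat\pi-1)(\mu_j-\hat u_j)f .
$$
Both factors in parentheses are bounded. For $j\in J_0$, one of them is uniformly $O_p(n^{-1/2})$ by C6. ∎

**Proof of Theorem 2.1.** Let $\hat J$ be the minimizing set. Then
$$
\|\hat\Phi_{\hat J}(\hat\beta_{MAJ})\|\le\|\hat\Phi_{J_0}(\beta^*)\|=O_p(n^{-1/2}).
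$$
By Lemma A.1, $S_{\hat J\cap J_0}(\hat\beta_{MAJ})=O_p(n^{-1/2})$. Since $|\hat J\cap J_0|\ge r-2k>r-D$, C4 completes the proof. ∎

**Proof of Theorem 2.2.** The matrix $\Sigma=E(\delta\phi\phi^{\mathsf T})$ is block diagonal, with one block for each cube. It satisfies $M^{-2}I\le\Sigma\le MI$ and $\tau\Sigma\le I$. Put $\theta^*=\Sigma^{-1}E\phi$. Then $\phi^{\mathsf T}\theta^*$ is the $L_2(g)$ projection of $w$ on the span of $\phi$.

For bounded $\chi$, each block of $\int\phi\chi$ has norm at most $2^{-ld/2}\sup|\chi|$ by Bessel's inequality. Hence every block diagonal matrix $H$ of bounded operator norm satisfies
$$
\sup_x\left|\phi(x)^{\mathsf T}H\textstyle\int\phi\chi\right|\le C\sup|\chi|. \tag{A.3}
$$
In particular, $\phi^{\mathsf T}\theta^*$ and $\|\theta^*\|$ are bounded.

Let $\vartheta_i=\theta_i-\theta^*$. Given the past, the increment in (2.2) has mean $-\tau\Sigma\vartheta_{i-1}$. Since $\tau\|\phi\|^2\le1/2$, its expected squared norm is at most $\tau(C+\vartheta_{i-1}^{\mathsf T}\Sigma\vartheta_{i-1})$. Therefore
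$$
E\|\vartheta_i\|^2\le(1-\tau M^{-2})E\|\vartheta_{i-1}\|^2+C\tau,
$$
and so $\sup_iE\|\theta_i\|^2\le C$.

Write $\vartheta_i=(I-\tau\Sigma)\vartheta_{i-1}+\tau\xi_i$, where the $\xi_i$ are martingale differences. Then
$$
\bar\theta-\theta^*=n_1^{-1}\sum_{i=n_1+1}^{2n_1}(I-\tau\Sigma)^i\vartheta_0+n_1^{-1}\sum_{i=1}^{2n_1}H_i\xi_i,
\qquad
H_i=\tau\sum_{i'=\max(i,n_1+1)}^{2n_1}(I-\tau\Sigma)^{i'-i}.
$$
The first term has norm at most $C\exp(-n_1\tau/M^2)\le C/n$. Each $H_i$ is block diagonal, with $0\le H_i\le\Sigma^{-1}$. For bounded $\chi$, (A.3) gives
$$
E\{(\textstyle\int\phi\chi)^{\mathsf T}H_i\xi_i\}^2\le CE\{1-\delta_i\phi(x_i)^{\mathsf T}\theta_{i-1}\}^2\le C .
$$
It follows that $E|(\int\phi\chi)^{\mathsf T}(\bar\theta-\theta^*)|\le Cn^{-1/2}$.

Take $\chi=g\,\partial_\beta^\iota\mu_j(\cdot,\beta)$. Given $\bar\theta$, the variable $\partial^\iota\hat S_j(\beta)$ has mean $(\int\phi\chi)^{\mathsf T}\bar\theta$ and variance at most $C\|\bar\theta\|^2/n$. By (A.2), $\hat S_j$ is uniformly within $O_p(n^{-1/2})$ of $\int\mu_j\,\phi^{\mathsf T}\theta^*g$. By orthogonality and (A.1),
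$$
\left|S_j-\int\mu_j\,\phi^{\mathsf T}\theta^*g\right|
=\left|\int(\mu_j-\Pi_l\mu_j)(w-\phi^{\mathsf T}\theta^*)g\right|\le C2^{-l(a+b)}.
$$
Finally, $2^{ld}\asymp n/\log n$, and C4 gives $\|\hat\beta_{NP}-\beta^*\|\le2M\sup_\beta\|\hat S-S\|$. ∎

In the next two lemmas we condition on the first two parts of the sample. We fix $j$ and a value $\beta$ that may depend on those parts. Put
$$
e=\mu_j(\cdot,\beta)-\hat u_j(\cdot,\beta),\qquad q=eg,\qquad
\bar T_j(\beta)=\sum_{l=0}^{\bar L}\nu_l2^{-ld/4}\|\Pi_lq\|_2 .
$$

**Lemma A.2.** *We have*
$$
\left|\int ef\right|\le C\sum_{l=0}^L2^{-la}\|\Pi_lq\|_2+C2^{-L(a+b)}.
$$

**Proof of Lemma A.2.** Set $\Pi_{-1}=0$. Since the spaces are nested,
$$
\int ef=\langle q,w\rangle=\sum_{l=0}^L\langle\Pi_lq,(\Pi_l-\Pi_{l-1})w\rangle+\langle q,w-\Pi_Lw\rangle .
$$
By (A.1), the $l$th summand is at most $C2^{-la}\|\Pi_lq\|_2$ in absolute value, and the last term is at most $C2^{-La}\|e\|_2$. Although $q$ is not smooth, the positivity of $g$ and the smoothness of $e$ give
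$$
M^{-2}\|e\|_2^2\le\langle q,e\rangle=\langle\Pi_Lq,e\rangle+\langle q,e-\Pi_Le\rangle
\le\|e\|_2\,(\|\Pi_Lq\|_2+C2^{-Lb}).
$$
Thus $\|e\|_2\le C(\|\Pi_Lq\|_2+2^{-Lb})$, and the lemma follows. ∎

**Lemma A.3.** *We have $E|T_j(\beta)-\bar T_j(\beta)|\le Cn^{-1/2}$.*

**Proof of Lemma A.3.** Since the data are missing at random, $E\{\epsilon_{ij}\phi_l(x_i)\}=\int\phi_lq$. Thus $Q_{jl}$ has mean $V^2$, where $V=\|\Pi_lq\|_2$.

Given one observation, the kernel of $Q_{jl}$ has conditional mean $\epsilon_{ij}\Pi_lq(x_i)$, whose second moment is at most $CV^2$. The second moment of the kernel itself is at most
$$
C\iint\{\phi_l(x)^{\mathsf T}\phi_l(x')\}^2\,dx\,dx'\le C2^{ld}.
$$
Put $V_0=2^{ld/4}n^{-1/2}$. Hoeffding's variance formula gives $E|Q_{jl}-V^2|\le C(VV_0+V_0^2)$. Also
$$
\left|\max(Q_{jl},0)^{1/2}-V\right|\le\min\left\{|Q_{jl}-V^2|^{1/2},\ |Q_{jl}-V^2|/V\right\}.
$$
Use the first bound if $V\le V_0$ and the second otherwise. In both cases the left side has expectation at most $CV_0$. Multiplying by $\nu_l2^{-ld/4}$ and summing over $l$ proves the lemma. ∎

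**Proof of Theorem 3.1.** We first show that the smallest score is $O_p(n^{-1/2})$. If the propensity model is correct, then $R_0\le\|\hat\Phi(\beta^*)\|=O_p(n^{-1/2})$ by Lemma A.1, since $J_0$ is arbitrary. Otherwise the regressions in $J_0$ are correct, and C6 and Lemma A.1 give
$$
\|\hat U_{J_0}(\tilde\beta_{J_0})\|\le\|\hat U_{J_0}(\beta^*)\|=O_p(n^{-1/2}).
$$
For $j\in J_0$ we also have $\bar T_j(\tilde\beta_{J_0})\le C\sup|\mu_j-\hat u_j|=O_p(n^{-1/2})$. Hence $R_{J_0}=O_p(n^{-1/2})$ by Lemma A.3.

We next bound the error of every candidate by its score. Since $k<D$, C4 applies to all sets of size $r-k$. By Lemma A.1, uniformly in $\beta$,
$$
\|\beta-\beta^*\|\le M\|S_{J_0}(\beta)\|\le M\|\hat\Phi(\beta)\|+O_p(n^{-1/2}). \tag{A.4}
$$
Thus $\|\tilde\beta_0-\beta^*\|\le MR_0+O_p(n^{-1/2})$.

Now let $\Lambda=\max_{l\le L}2^{l(d/4-a)}/\nu_l\ge1$. The sum in Lemma A.2 is at most $\Lambda\bar T_j(\beta)$. Since $S_j=\int\hat u_jf+\int ef$, Lemmas A.1–A.3 give
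$$
\|\tilde\beta_J-\beta^*\|\le M\|S_J(\tilde\beta_J)\|\le C\Lambda\{R_J+O_p(n^{-1/2})\}+C2^{-L(a+b)}
$$
for every $J$, whether or not its regressions are correct. There are finitely many candidates, so
$$
\hat\beta_{RS}-\beta^*=O_p\left(\Lambda n^{-1/2}+2^{-L(a+b)}\right).
$$

By the choice of $L$,
$$
2^{-L(a+b)}\asymp n^{-1/2}2^{L(d/4-a)}\asymp n^{-2(a+b)/(d+4b)},
$$
which is $O(n^{-1/2})$ when $a\ge d/4$. In case (i), $\Lambda=\sum_{l\le L}2^{l(d/4-a)}$. This has order $1$, $L$ or $2^{L(d/4-a)}$ according as $a>d/4$, $a=d/4$ or $a<d/4$. In case (ii), $\Lambda$ is bounded if $a>d/4$, and is at most $CL^22^{L(d/4-a)}$ otherwise. ∎

**Proof of Corollary 3.1.** The first assertion follows from (A.4). At a law in $\mathcal P_0$, Lemma A.1 applies to all $r$ components, and $S$ is Lipschitz by C3. Hence $\hat\Phi(\hat\beta_{EDR})=O_p(n^{-1/2})=o_p(\lambda_n)$. ∎

**Proof of Theorem 4.1.** The construction combines the paired perturbations of Robins et al. (2009) with moment matching in the manner of Lepski et al. (1999).

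Choose $v\in\Theta$ such that $Av$ has exactly $D$ nonzero entries and $\|Av\|_1\le1$. All laws below have $y\in\{-1,1\}^r$ and
$$
P(y\mid x)=2^{-r}\{1+y^{\mathsf T}m(x)\},\qquad\|m(x)\|_1\le1/2,
$$
so that $E(y\mid x)=m(x)$. Condition C3 then holds. Condition C4 holds whenever $Ey\in A\Theta$, because $A_J$ has rank $p$ for $|J|>r-D$.

We use Le Cam's bound. Suppose that two priors on $\mathcal P_k$ each fix the value of $\beta^*$, and that the two mixture laws of the sample have total variation (TV) distance at most $1/2$. Then, under some law in $\mathcal P_k$, any given estimator errs by at least half the distance between the two values with probability at least $1/4$.

Let $\varepsilon>0$ be a small constant. For (i), take $f=1$ and $\omega=1/2$, and compare $m=0$ with $m=\varepsilon n^{-1/2}Av$. All regressions are correct, and the TV distance is at most $C\varepsilon$. The rest of the proof concerns (ii) and (iii). Its constants do not depend on the integers $N$ and $K$ introduced below.

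*Step 1: a moment identity.* Let $N\ge2$ and $I\sim\mathrm{Binomial}(N,1/2)$, and put $G=1+I/N$. Let $\eta$ be an independent uniform sign. Let $\zeta$ be a sign with $E(\zeta\mid I,\eta)=\eta(-1)^IG^{-2}$. An $N$th difference annihilates polynomials of degree less than $N$. Hence, for integers $i,j\ge0$,
$$
E(\zeta\eta^{j}G^i)=0\qquad\text{if $j$ is even, or if }2\le i\le N+1. \tag{A.5}
$$
On the other hand,
$$
E(\zeta\eta G)=2^{-N}N\int_0^1u^{N-1}(1-u)^N\,du=2^{-N}\binom{2N}{N}^{-1}\ge8^{-N}. \tag{A.6}
$$

*Step 2: the priors.* Partition $[0,1]^d$ into $K\ge n$ equal cubes, and give each an independent copy of $(G,\eta,\zeta)$. Fix a nonzero infinitely differentiable function $B$, supported in the interior of the left half of the unit cube, with $|B|\le1$ and $\int B=0$. Put $\sigma_a=\varepsilon K^{-a/d}$ and $\sigma_b=\varepsilon K^{-b/d}$. In the rescaled coordinates of each cube, set
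$$
g=\begin{cases}G/3&\text{on the left half},\\ 1-G/3&\text{on the right half},\end{cases}
\qquad w=2+\sigma_a\eta B,\qquad f=gw,\qquad\omega=1/w .
$$
Every cube has probability exactly $1/K$. Define
$$
W=\frac{\sigma_a\sigma_b\int B^2}{3K}\sum_{\text{cubes}}\zeta\eta G,\qquad\Delta=EW,\qquad Z=W-\Delta .
$$
Then $W$ is the $f$-mean of the function that equals $\sigma_b\zeta B$ on each cube. By (A.6) and independence,
$$
\Delta\ge C^{-1}\varepsilon^2\,8^{-N}K^{-(a+b)/d},\qquad EZ^2\le C\varepsilon^4/K. \tag{A.7}
$$

For fixed vectors $m^0$ and $c$, set
$$
m=m^0+c\,(\sigma_b\zeta B-Z).
$$
Every realization has $Ey=m^0+\Delta c$. The regressions outside the support of $c$ are constant in $x$, and hence correct. The two priors are chosen as follows.

- If $D\le2k$, write $Av=c_1+c_2$, where $c_1$ and $c_2$ have disjoint supports of size at most $k$. Take $m^0=\Delta c_2$. Then $c=c_1$ gives $\beta^*=\Delta v$, and $c=-c_2$ gives $\beta^*=0$.
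- If $D\le k$, we may instead take $m^0=0$ and $c=\pm Av$, which give $\beta^*=\pm\Delta v$.

For small $\varepsilon$, all these laws satisfy $\|m\|_1\le1/2$, C1 and C2. They therefore belong to $\mathcal P_k$.

*Step 3: removing $Z$.* Let $\mathbb Q_c$ be the mixture law of the sample when $Z$ is replaced by zero in $m$. This law serves only for comparison. For each realization, the replacement changes the law of one observation by at most $CZ^2$ in squared Hellinger distance. By (A.7), it changes the mixture by at most $Cn^{1/2}E|Z|\le C\varepsilon^2$ in TV distance.

*Step 4: comparing the mixtures.* Under $\mathbb Q_c$, the cube labels of the observations are uniform and independent of all the triples $(G,\eta,\zeta)$. Given the labels, the data from different cubes are independent.

Within a cube, use Lebesgue measure for the rescaled $x$, counting measure for $\delta$, and the uniform distribution for $y$ when $\delta=1$. This reference measure has mass two. One observation has density $p_0+\sigma_b\zeta G\psi$, where
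$$
p_0=g\,(1+\delta y^{\mathsf T}m^0)+\sigma_a\eta G(1-\delta)B/3,\qquad\psi=\delta B\,y^{\mathsf T}c/3 .
$$
Here $1/6\le p_0\le1$ and $|G\psi|\le1$. The data in a cube with $h$ observations have density
$$
p_{h,c}=E\prod_{i=1}^h\{p_0(t_i)+\sigma_b\zeta G\psi(t_i)\}.
$$

Expand this product in powers of $\sigma_b$. Each factor is affine in $G$, and every occurrence of $\eta$ or $\zeta$ carries a factor $G$. The coefficient of an odd power of $\sigma_b$ is therefore a linear combination of the moments $E(\zeta\eta^jG^i)$ with $j+1\le i\le h$. By (A.5), all of them vanish when $h\le N+1$. For such $h$,
$$
p_{h,c}=p_{h,-c},\qquad|p_{h,c}-p_{h,0}|\le2^h\sigma_b^2\,1_{\{h\ge2\}}. \tag{A.8}
$$

Assume that $K\ge n^{1+1/(N+1)}$. The probability that some cube has more than $N+1$ observations is at most
$$
\frac{K(n/K)^{N+2}}{(N+2)!}\le\frac1{24}.
$$
Hence $\mathrm{TV}(\mathbb Q_c,\mathbb Q_{-c})\le1/24$.

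Since $p_{h,0}\ge6^{-h}$, (A.8) bounds the squared Hellinger distance between $p_{h,c}$ and $p_{h,0}$ by $48^h\sigma_b^4\,1_{\{h\ge2\}}$. Squared Hellinger distance is subadditive over the cubes, and a given cube has $h$ observations with probability at most $(n/K)^h/h!$. Averaging over the labels and using Jensen's inequality, we obtain
$$
\mathrm{TV}(\mathbb Q_c,\mathbb Q_0)\le\frac1{24}+\left\{K\sigma_b^4\sum_{h\ge2}\frac{(48n/K)^h}{h!}\right\}^{1/2}
\le\frac1{24}+\frac{Cn\sigma_b^2}{K^{1/2}} . \tag{A.9}
$$
The last term is at most $C\varepsilon^2$ if also $K\ge n^{2d/(d+4b)}$.

*Step 5: choosing $N$ and $K$.* The first pair of priors in Step 2 share $m^0$, and hence share $\mathbb Q_0$. If both lower bounds on $K$ hold, their mixtures are within TV distance $1/12+C\varepsilon^2\le1/2$. The second pair needs only $K\ge n^{1+1/(N+1)}$.

In case (ii), $2d/(d+4b)>1$. Fix $N\ge2$ with $1+1/(N+1)\le2d/(d+4b)$, and let $K$ be the least $d$th power of an integer with $K\ge n^{2d/(d+4b)}$.

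In case (iii), take $N=\lceil\sqrt{\log n}\rceil$, and let $K$ be the least $d$th power with $K\ge n^{1+1/(N+1)}$. If $b\ge d/4$, the other lower bound on $K$ holds automatically.

In both cases (A.7) gives the required separation. ∎

**Proof of Theorem 4.2.** The laws used for Theorem 4.1(i) have $g\equiv1/2$, so the exponent is at most $1/2$. For the rest of the lower bound, we may suppose that the claimed exponent is less than $1/2$. This implies $2b+2\min(a,b)<d$.

Use the first pair of priors in Step 2, but with $G\equiv3/2$ and $\zeta=\eta$. Then $g\equiv1/2$, $Z=0$ and $\Delta\asymp\sigma_a\sigma_b$. Since $E\eta=0$, the term of $p_{h,c}$ that is linear in $\sigma_b$ vanishes for $h=1$ and contains a factor $\sigma_a$ for $h\ge2$. Hence, for all $h$,
$$
|p_{h,c}-p_{h,0}|\le C^h\sigma_b(\sigma_a+\sigma_b)\,1_{\{h\ge2\}}.
$$
As in (A.9), $\mathrm{TV}(\mathbb Q_c,\mathbb Q_0)\le Cn\sigma_b(\sigma_a+\sigma_b)K^{-1/2}$ for $K\ge n$. Let $K$ be the least $d$th power with $K\ge n^{2d/\{d+2b+2\min(a,b)\}}$. Then $K\ge n$, the TV distance is at most $C\varepsilon^2$, and $\Delta$ has the claimed order.

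For $b\le a$, the upper bound is Theorem 3.1. For $b>a$, we use the second order estimator of Robins et al. (2008), which here takes the form
$$
\hat y=\frac{2}{n(n-1)}\sum_{i\ne i'}\delta_iy_i\,\phi_l(x_i)^{\mathsf T}\phi_l(x_{i'}).
$$
With $m=E(y\mid x)$, its bias for $Ey$ is $-\langle m-\Pi_lm,\,w-\Pi_lw\rangle/2=O(2^{-l(a+b)})$. Its variance is $O(n^{-1}+2^{ld}n^{-2})$, by the calculation in Lemma A.3. Take $2^{ld}\asymp n^{2d/(d+2a+2b)}$ and $\hat\beta=(A^{\mathsf T}A)^{-1}A^{\mathsf T}\hat y$. ∎
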